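# Scheduled gradient descent approaches the Bayes error in extensive-rank Wishart matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the gradient-flow error computed by Bodin and Macris, for denoising an extensive-rank Wishart matrix in Gaussian noise, can be lowered by choosing step sizes. We keep their objective, regularization and Gaussian initialization. For every rank ratio, width ratio and signal-to-noise ratio, a finite deterministic list of positive step sizes brings gradient descent, in the high-dimensional limit, within $\varepsilon$ of the best error of any estimator of the same rank. When the width is at least the dimension, $O(\log 1/\varepsilon)$ steps suffice, except possibly at one signal-to-noise ratio. For square factors this order is optimal, even among data-dependent schedules. The schedules are non-monotone and use unstable steps.

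## I. Introduction

A common way to denoise a positive semi-definite matrix is to fit a product $XX^T$ to the data by gradient descent. The analysis usually passes through gradient flow, which can be solved exactly. We ask how much better the discrete algorithm can be.

We use the model of Bodin and Macris [1]. The signal is $Z^*=X^*X^{*T}$, where $X^*\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1/n)$ entries and $d/n\to\phi>0$. One observes
$$Y=Z^*+\lambda^{-1/2}\xi ,$$
where $\lambda>0$ and $\xi$ is an independent GOE matrix with off-diagonal variance $1/n$. Our diagonal variance is thus $2/n$, against $1/n$ in [1]. The difference has vanishing operator norm and does not affect the limiting error of a schedule.

The estimator is $Z=XX^T$, with $X\in\mathbb R^{n\times m}$, $m=\lfloor\psi n\rfloor$ and $\psi>0$. The objective and the error are
$$\mathcal H(X)=\frac1{4d}\|Y-XX^T\|_F^2+\frac\mu{2d}\|X\|_F^2,\qquad \mathcal E(Z)=\frac1d\|Z-Z^*\|_F^2 .$$
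With $H=Y-\mu I$, gradient descent reads
$$X_{j+1}=X_j+\eta_j\Gamma(X_j),\qquad \Gamma(X)=-d\,\nabla\mathcal H(X)=(H-XX^T)X. \tag{1}$$
The matrix $X_0$ is independent of $(X^*,\xi)$ and has independent $\mathcal N(0,1/n)$ entries. We write $Z_j=X_jX_j^T$. A *schedule* is a finite list of positive numbers $\eta_0,\dots,\eta_{k-1}$ that depends neither on $n$ nor on the random matrices.

**Summary of main contributions:**

- For all $\phi,\psi,\lambda,\mu$, the infimum over schedules of the limiting error is the Bayes error among estimators of rank at most $m$ (Result 1).
- If $\psi\ge1$ and $\lambda(1-\phi^{1/3})^3\ne1$, an excess error $\varepsilon$ is reached in $O(\log1/\varepsilon)$ steps (Result 2).
- If $\psi=1$, then $k$ steps leave a limiting excess error of at least $c\,3^{-3k/2}$, even when step sizes and regularization are chosen from the data (Result 3).

The construction uses the Newton–Schulz iteration [2] and Koenigs linearization [3]. It borrows the idea of driving a continuum of systems with one input from ensemble control [4], and the idea of using instability to reach a target from [5]. The lower bound uses orthogonal polynomials in free variables [6].

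**Brief review of literature:** The work [1] derives the learning curve of the flow by linear pencils, under concentration assumptions. It builds on the rank-one analysis [7] and on the solution of the Riccati equation, for which see [8]. Martin, Biroli and Bach [9] have since obtained convergence rates for this flow. For quadratic networks, they also raise the question of whether gradient methods can match the static predictions.

The optimal eigenvalue shrinkage is due to Bun, Allez, Bouchaud and Potters [10]. Its Bayesian interpretation is developed in [11], [12], and its approximation by polynomials of $Y$ in [13]. These estimators are built directly from $Y$. In contrast, (1) starts from a matrix $Z_0$ that is asymptotically free from $Y$, and it offers one scalar control per step.

Small-step dynamics from identity-like initializations are analyzed in [14]. Large constant steps are known to produce periodic and chaotic orbits [15]–[17]. We know of no earlier work showing that (1) can approach the Bayes error at extensive rank, or determining the number of steps this takes.

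## II. Results

### A. Preliminaries

We write $\|A\|$ for the operator norm and $|A|_2=n^{-1/2}\|A\|_F$. For matrices with $n$ rows, $|A|_2\le\|A\|$. "W.h.p." means with probability tending to one as $n\to\infty$, all other parameters being fixed. The positive constants $c,C$ may change between occurrences.

The spectral law of $Y$ converges to a measure $\rho$, whose support $\Sigma$ is a finite union of compact intervals. By [18], a free convolution with a semicircle law has a bounded density, and its Cauchy transform extends continuously to the real line. Here $G(y)=\int(y+i0-x)^{-1}d\rho(x)$ solves the cubic of [1],
$$G^3-(1+\lambda y)G^2+\lambda(y+1-\phi)G-\lambda=0. \tag{2}$$
This is the $R$-transform identity $y=1/G+G/\lambda+\phi/(1-G)$. The shrinkage function of [10] is
$$f(y)=y-\frac2\lambda\operatorname{Re}G(y),\qquad y\in\Sigma.$$

The next lemma collects the properties of this known benchmark that we need. A proof is included in Section III-F.

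**Lemma 1.** *On $\Sigma$, the function $f$ is continuous, positive and nondecreasing. If $\lambda(1-\phi^{1/3})^3\neq1$, it is the restriction of a function holomorphic near $\Sigma$. Extend $f$ to a continuous nondecreasing function on $\mathbb R$ with the same minimum and maximum. Then $\bar Z=\mathbb E[Z^*\mid Y]$ satisfies $\mathbb E|\bar Z-f(Y)|_2^2\to0$.*

Let $\Pi$ project onto the top $\min(m,n)$ eigenvectors of $Y$. Choose $\alpha$ with $\rho([\alpha,\infty))=\min(\psi,1)$, and set
$$\mathcal E_{\rm opt}=1+\phi-\frac1\phi\int_\alpha^\infty f^2\,d\rho .$$
Every estimator $\hat Z=\hat Z(Y,X_0)$ satisfies
$$\mathbb E\mathcal E(\hat Z)=\mathbb E\mathcal E(\bar Z)+\frac nd\,\mathbb E|\hat Z-\bar Z|_2^2,\qquad \mathbb E\mathcal E(\bar Z)\to1+\phi-\frac1\phi\int f^2d\rho. \tag{3}$$
By Lemma 1 and the Eckart–Young theorem, every estimator of rank at most $m$ therefore has
$$\liminf_{n\to\infty}\mathbb E\mathcal E(\hat Z)\ge\mathcal E_{\rm opt}, \tag{4}$$
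and $f(Y)\Pi$ attains this value.

### B. Main results

**(Result 1)** *Let $\phi,\psi,\lambda>0$ and $\mu\in\mathbb R$. For every continuous $g:\mathbb R\to[0,\infty)$ and every $\varepsilon>0$, some schedule gives $|Z_k-g(Y)\Pi|_2\le\varepsilon$ w.h.p. In particular, for every $\varepsilon>0$ some schedule gives*
$$\limsup_{n\to\infty}\mathbb E\mathcal E(Z_k)\le\mathcal E_{\rm opt}+\varepsilon. \tag{5}$$

**(Result 2)** *Suppose also that $\psi\ge1$ and $\lambda(1-\phi^{1/3})^3\ne1$. For $\varepsilon\le1/2$, the bound (5) can be achieved with $k\le C\log(1/\varepsilon)$, where $C=C(\phi,\psi,\lambda,\mu)$.*

**(Result 3)** *Let $\psi=1$. There is $c=c(\phi,\lambda)>0$ such that, for every fixed $k$,*
$$\liminf_{n\to\infty}\mathbb E\mathcal E(Z_k)\ge\mathcal E_{\rm opt}+c\,3^{-3k/2}.$$
*This holds even if each step uses its own real numbers $\eta_j,\mu_j$, chosen as measurable functions of $(Y,X_0)$.*

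### C. Discussions and examples

**The case $\phi=\psi=1$, $\mu=1/\lambda$:** In [1], the long-time error for $\lambda\le4/27$ is $2$, the error of the zero matrix. The estimator $I+\frac\lambda{1+\lambda}(Y-I)$ shows that $\mathcal E_{\rm opt}\le1/(1+\lambda)$. So, with the same objective and initialization, a schedule removes this phase. For every $\lambda>0$, the least number of steps giving excess error $\varepsilon$ is $\Theta(\log1/\varepsilon)$.

**Comparison with the flow:** Tuning the regularization and stopping time of the flow in [1] cannot have the same effect.

**Proposition 1.** *Let $\psi\ge1$. There is $c>0$ such that the flow $\dot X=\Gamma(X)$ satisfies $\liminf_n\mathbb E\mathcal E(Z_t)\ge\mathcal E_{\rm opt}+c$, for every choice of the numbers $\mu,t\ge0$ as measurable functions of $(Y,X_0)$.*

**Shape of the schedule:** For $\psi\geq1$, one large step inflates $X$. Geometrically increasing steps then make $Z$ nearly a multiple of the identity. A third phase writes a very small copy of the target function next to an unstable orbit. That orbit amplifies the copy, and a last step removes the orbit itself. For $\psi<1$, a preliminary phase first aligns the range of $X$ with $\Pi$.

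The estimator is a transient iterate, and the schedule depends on the model parameters. We do not optimize constants or claim numerical robustness.

## III. Proofs

Sections A–D prove Results 1 and 2. Section E proves Result 3 and Proposition 1. In Sections A–D, we fix $B\ge1$ such that $\|H\|\le B$ w.h.p.

### A. Forgetting the initialization

Call an $n\times m$ matrix an *isometry* if its $\min(m,n)$ singular values all equal one. A polar factor $\operatorname{pol}(V)$ is an isometry nearest to $V$ for $|\cdot|_2$. Let $\chi(V)$ be $V$ with its singular values clipped at one. The map $\chi$ is the projection onto a convex set, so it is 1-Lipschitz for $|\cdot|_2$.

We say that $V$ is *$(s,\delta)$-close* to an isometry $U$ if $|\chi(V/s)-U|_2\le\delta$. Two facts follow at once.

- Adding to $V$ a matrix $E$ with $|E|_2\le s\delta'$ increases $\delta$ by at most $\delta'$.
- If at most $\delta^2n$ singular values of $V$ are below $s$, then $V$ is $(s,\delta)$-close to $\operatorname{pol}(V)$.

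**Lemma 2.** *Let $R\ge10\sqrt B$, $M\ge2$ and $s,\delta\in(0,1)$. There is a schedule of length at most $C\log(M/(s\delta))$, with $C=C(B,R)$, having the following property. Suppose $\|H\|\le B$, $\|X\|\le M$, and $\Gamma(X)$ is $(s,\delta)$-close to $U$. Then the schedule maps $X$ to a matrix $X'$ such that, for some $\tilde X$,*
$$\|X'\|\le1.1R,\qquad |X'-\tilde X|_2\le C\sqrt\delta,\qquad\|\tilde X-RU\|\le4B/R .$$
*If $UU^T$ commutes with $H$, then $\tilde X=R\,x_0(H)U$ for a deterministic polynomial $x_0$ with $|x_0-1|\le4B/R^2$ on $[-B,B]$.*

*Proof.* For $r\ge R$, the step $\eta=1/(3r^2)$ maps $rV$ to $\frac23rV'$, where
$$V'=N(V)+\frac{HV}{2r^2},\qquad N(V)=\tfrac32V-\tfrac12VV^TV .$$
The Newton–Schulz map $N$ acts on singular values and sends $[-2,2]$ into $[-1,1]$. We chain these steps along scales $r=R(3/2)^i$ with $i$ decreasing, and use three properties.

(i) The ball $\|V\|\le1.1$ is preserved.

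(ii) On this ball, the Hessian of the convex function $\frac14\|VV^T\|_F^2$ has spectrum in $[0,3.63]$. Thus $N$ is $\frac32$-Lipschitz for $|\cdot|_2$. In the variable $X$, a step is then $(1+B/(3r^2))$-Lipschitz, and any chain is 2-Lipschitz. With $H$ replaced by zero, each step is 1-Lipschitz. This replacement changes one step by at most $1.1B/(3r)$. It therefore changes the output of a chain ending at scale $R'$ by at most $B/R'$.

(iii) If $e=\|V-U\|\le4B/r^2$, expanding $N$ at $U$ gives
$$\|N(V)-U\|\le2e+\tfrac32e^2+\tfrac12e^3\le2.1e.$$
Hence $\|V'-U\|\le9B/r^2=4B/(\frac23r)^2$, and the bound propagates.

Let $J'$ be the least integer with $R':=R(3/2)^{J'}\ge R/\sqrt\delta$. Put $M_1=(B+M^2)M+1$ and $s_1=s/M_1$. Choose $J$ such that
$$\eta:=R'(3/2)^J/M_1\ge M/(s\delta),\qquad N^J(s_1)\ge1-\delta .$$
We have $N(x)\ge\frac{11}8x$ on $[0,\frac12]$ and $1-N(x)\le\frac58(1-x)$ on $[\frac12,1]$. So we can take $J+J'\le C\log(M/(s\delta))$.

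The schedule is the step $\eta$, followed by the chain of $J+J'$ steps ending at scale $R$. The first step produces $R'(3/2)^JV$, with $V=(\Gamma(X)+X/\eta)/M_1$. This $V$ has norm at most one and is $(s_1,2\delta)$-close to $U$.

Since $N^J$ is increasing and concave on $[0,1]$, we have $(1-\delta)\min(x/s_1,1)\le N^J(x)\le1$ there. It follows that
$$|N^J(V)-\chi(V/s_1)|_2\le\delta+|\operatorname{pol}(V)-\chi(V/s_1)|_2\le3\delta,$$
and so $|N^J(V)-U|_2\le5\delta$. By (ii), the iterate at scale $R'$ is within $B/R'+5R'\delta\le C\sqrt\delta$ of $R'U$.

Let $\tilde X$ be the output of the last $J'$ steps started at $R'U$. Properties (i)–(iii) give the three bounds. If $UU^T$ commutes with $H$, the steps preserve the form $x(H)U$ and act on $x$ by the scalar recursion. Property (iii) with $n=m=1$ then bounds $x_0$. ∎

### B. Tracking the range of $X$

**Lemma 3.** *For every $\delta\in(0,1)$ there are constants $s,M$ and a schedule whose output $X$, started at $X_0$, satisfies the following w.h.p.: $\|X\|\le M$, and $\Gamma(X)$ is $(s,\delta)$-close to an isometry $U$ with $UU^T=\Pi$. If $\psi\ge1$, one can take the empty schedule, $s=c\delta^4$, and $M$ independent of $\delta$.*

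*Proof.* Let $\psi\ge1$. The limiting spectral law of $H-Z_0$ is a free convolution with a semicircle law, so it has a bounded density. So does the limiting singular value law of $X_0$. Thus, w.h.p., at most $C\sqrt s\,n$ singular values of $\Gamma(X_0)=(H-Z_0)X_0$ are below $s$. Take $U=\operatorname{pol}\Gamma(X_0)$.

Now let $\psi<1$. It suffices to obtain closeness $6\sqrt\delta$ for all small $\delta$.

*Step 1: the first gradient is in general position.* Condition on $H$ and work in its eigenbasis, with $h_1\ge\dots\ge h_n$. The rows $x_i\in\mathbb R^m$ of $X_0$ are independent $\mathcal N(0,I/n)$ vectors. Put $\Omega=\sum_ix_ix_i^T$ and $\Omega_i=\Omega-x_ix_i^T$. Row $i$ of $\Gamma(X_0)$ is $(h_i-\Omega)x_i$.

Keep the first $m'=m-\lceil\delta n\rceil$ rows, and fix $i\le m'$. Modulo multiples of $x_i$, row $i$ equals $-\Omega_ix_i$ and row $j\ne i$ equals $(h_j-\Omega_i)x_j$. Let $P_i$ project onto the orthogonal complement of these last $m'-1$ vectors. It has rank at least $\delta n$, and $(P_i,\Omega_i)$ is independent of $x_i$. The distance $d_i$ from row $i$ to the span of the other kept rows satisfies
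$$d_i\ge\min_{b\in\mathbb R}\|P_i(\Omega_i+b)x_i\|.$$

W.h.p. $\|\Omega\|\le5$, and the limiting law of $\Omega$ has no atoms. By interlacing, there is $c_\delta>0$ such that w.h.p.
$$n^{-1}\operatorname{Tr}[P_i(a\Omega_i+b)^2]\ge2c_\delta(a^2+b^2)\quad\text{for all }i,a,b.$$
The left side is the conditional mean of $\|P_i(a\Omega_i+b)x_i\|^2$. The three coefficients of this form in $(a,b)$ are Gaussian quadratic forms, so they concentrate with exponentially small failure probability. A union bound gives $\min_id_i^2\ge c_\delta$ w.h.p.

The singular values $\sigma_i$ of the kept rows obey the negative second moment identity $\sum\sigma_i^{-2}=\sum d_i^{-2}$ [19]. Hence at most $\lceil\delta n\rceil+n\gamma^2/c_\delta$ singular values of $\Pi\Gamma(X_0)$ are below $\gamma$. Since $\delta$ is arbitrary, the fraction below $\gamma$ can be made arbitrarily small by decreasing $\gamma$. The same then holds for $\Gamma(X_0)$. It also holds for $\Pi U_0$, where $U_0=\operatorname{pol}\Gamma(X_0)$, because $\|\Gamma(X_0)\|\le C$ w.h.p.

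*Step 2: power iteration.* Choose $\gamma>0$ so that w.h.p. both of the following hold:

- at most $\delta n$ singular values of $\Pi U_0$ are below $\gamma$;
- at most $\delta n$ eigenvalues of $H$ lie within $\gamma$ of $\{0,h_m\}$.

There is then a subspace of $\mathbb R^m$, of codimension at most $2\delta n$, on which $\|\Pi U_0w\|\ge\gamma\|w\|$ and $\Pi U_0w$ has no component along those exceptional eigenvalues. Put $F=H(I+H/2B)^\ell U_0$. For unit $w$ in this subspace,
$$\|\Pi Fw\|\ge\gamma^2\Big(1+\frac{h_m+\gamma}{2B}\Big)^\ell,\qquad\|(I-\Pi)Fw\|\le B\Big(1+\frac{h_m}{2B}\Big)^\ell .$$
Fix $\ell$ so large that the second bound is at most $\sqrt\delta$ times the first, for all $|h_m|\le B$.

Then $F$ has at most $2\delta n$ singular values below $s_0=\gamma^22^{-\ell}$, and $|(I-\Pi)\operatorname{pol}F|_2^2\le3\delta$. Considering principal angles, $\operatorname{pol}F$ is within $\sqrt{6\delta}$ of an isometry $U$ with $UU^T=\Pi$. So $F$ is $(s_0,4\sqrt\delta)$-close to $U$.

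*Step 3: implementation.* By Step 1, we can apply Lemma 2 to $(X_0,U_0)$ with any large scale $R_1$ and any accuracy $\delta_1$. Follow it by one step of size $(1-R_1^{-3/2})/R_1^2$, and then by $\ell$ steps of size $1/(2B)$.

In operator norm, the first of these steps maps $\tilde X=R_1U_0+O(1/R_1)$ to $R_1^{-1/2}U_0+O(1/R_1)$. In the next $\ell$ steps the cubic terms are $O(R_1^{-3/2})$. The value of $\Gamma$ at the end is therefore $R_1^{-1/2}F+O(1/R_1)$, with a constant depending only on $\ell$ and $B$. For large $R_1$, it is $(s_0R_1^{-1/2},5\sqrt\delta)$-close to $U$.

Fix such an $R_1$. On the ball $\|X\|\le1.1R_1$, the map formed by these $\ell+1$ steps, and its composition with $\Gamma$, are bounded in operator norm and Lipschitz for $|\cdot|_2$, uniformly in $n$. For small enough $\delta_1$, the true output thus has closeness $6\sqrt\delta$. ∎

### C. Steering the spectrum

Write $X=RV$ and $\eta=\theta/R^2$. Suppose $V=x(H)U$, where $UU^T$ commutes with $H$. At the eigenvalue $h=R^2u$, a step acts on $x$ by
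$$\varphi_\theta(x,u)=x\big(1+\theta(u-x^2)\big).$$
All compositions below are in $x$, with $u$ fixed.

A *pair* is a map $F_{\theta,\theta'}=-\varphi_{\theta'}\circ\varphi_\theta$. The sign is harmless, since steps are odd in $X$ and $Z$ is even. For $\kappa>1$, let $T_\kappa=F_{1+\kappa,\,(\kappa-1)/\kappa^3}$. Then
$$T_\kappa(x,0)=\kappa v-(\kappa-1)v^3,\qquad v=\frac{(1+\kappa)x^3-x}{\kappa}.$$
In particular,
$$T_\kappa(1,0)=1,\qquad\partial_xT_\kappa(1,0)=(3+2/\kappa)(3-2\kappa). \tag{6}$$
We use the expanding pair $A=T_2=F_{3,1/8}$ and the critical pair $K=T_{3/2}=F_{5/2,4/27}$. At $(1,0)$ they satisfy $\partial_xA=-4$, $\partial_xK=0$ and $\partial_x^2K<0$.

For both pairs, $|x|\le1.1$ implies $|v|\le1.5$ and hence $|T_\kappa(x,0)|\le1.09$. A *word* is a composition of pairs whose parameters lie in small fixed neighborhoods of those of $A$ or $K$. When $H=0$, pairs act on singular values. By continuity, for large $R$ and in every dimension:

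**(P)** *Each pair of a word, acting on arbitrary matrices $V$, preserves the ball $\|V\|\le1.1$ and is $C$-Lipschitz on it for $|\cdot|_2$.*

Let $p(u)$ be the fixed point of $A(\cdot,u)$ with $p(0)=1$, and let $a(u)$ be its multiplier. Differentiation gives $p^2=1+\frac7{10}u+O(u^2)$ and $\varphi_3(p,u)^2=4-\frac45u+O(u^2)$. Hence
$$a(u)=-(1+3u-9p^2)\Big(1+\frac u8-\frac38\varphi_3(p,u)^2\Big)=-4+\frac74u+O(u^2).$$

A *germ* is a function holomorphic near $u=0$ and real for real $u$. Its *2-jet* is its Taylor polynomial of order two. Words act on germs by $x(u)\mapsto W(x(u),u)$.

For small $t\in\mathbb R^3$, let
$$L_t=F_{3,\frac18+t_3}\circ F_{3,\frac18+t_2}\circ F_{3,\frac18+t_1}.$$
The derivatives of $L_t(p)$ at $t=0$ are $a^2b$, $ab$ and $b$, for a germ $b$ with $b(0)=-8$. Since $a'(0)\neq0$, their 2-jets are linearly independent. The implicit function theorem gives:

**(L)** *If the 2-jets of $x$ and $\tilde x$ are near that of $p$, then $L_t(x)=\tilde x+O(u^3)$ for some small $t$. This $t$ is continuous in the two jets, and is zero when both equal the jet of $p$.*

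We first make this local statement global. Call a word $S$ *regular* if $S(1,0)=1$ and $\partial_xS(1,0)\ne0$.

**Lemma 4.** *For every germ $x$ with $x(0)=1$, some regular word maps $x$ to $p+O(u^3)$.*

*Proof.* It suffices, for $\ell=1,2$, to map a germ $x=p+c_0u^\ell+O(u^{\ell+1})$ with $c_0\ne0$ to $p+O(u^{\ell+1})$. We may assume that every germ with value one at zero can be mapped to $p+O(u^\ell)$ by a regular word. This is trivial for $\ell=1$, and for $\ell=2$ it is the case $\ell=1$.

Choose a regular $S$ with $SK(p)=p+O(u^\ell)$. For $\kappa$ near $3/2$, replace the coefficients of order at least $\ell$ in $ST_\kappa(p)$ by those of $p$, and apply (L) with target $p$. This gives a continuous family of words $D_\kappa=L_{t(\kappa)}ST_\kappa$ with
$$D_\kappa(p)=p+\beta(\kappa)u^\ell+O(u^{\ell+1}).$$
By (6), $\sigma(\kappa)=\partial_xD_\kappa(1,0)$ vanishes only at $\kappa=3/2$, and changes sign there. Moreover,
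$$D_\kappa A^i(x)=p+\big[(-4)^ic_0\,\sigma(\kappa)+\beta(\kappa)\big]u^\ell+O(u^{\ell+1}).$$

Fix a small number $c_1\ne\beta(3/2)$. For large $i$, the intermediate value theorem gives a $\kappa$ for which the bracket equals $c_1$. This $\kappa$ differs from $3/2$, so $D_\kappa A^i$ is regular. One more use of (L), ignoring coefficients above order $\ell$ in the same way, removes $c_1$. ∎

The next lemma is the main step. Every holomorphic curve near the unstable curve $p$ can be approached exponentially fast, by a word that does not depend on $u$.

**Lemma 5.** *For every sufficiently small $r>0$ there are $\delta_0,\gamma,C>0$ with the following property. Let $w$ be a germ, holomorphic on $|u|<r$, with $|w-p|\le\delta_0$ there. For every $j\ge1$, some word $W$ of at most $Cj$ pairs satisfies*
$$|W(x,u)-w(u)|\le2^{-j}\qquad\text{for all real }x,u\text{ with }|x-1|\le\gamma,\ |u|\le\gamma .$$

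*Proof.* Let $\mathcal B$ be the set of such $w$. We construct an exact preimage in $\mathcal B$ of each $w\in\mathcal B$, under a word that has a critical point at $(1,0)$.

Expanding $K$ about its critical point in $x$ gives
$$K(x,u)=k_0(u)-\omega(x,u)^2.$$
Here $k_0$ and $\omega$ are holomorphic and real on real arguments, with $k_0(0)=1$, $\omega(1,0)=0$ and $\partial_x\omega(1,0)\ne0$. By Lemma 4, fix a regular word $S$ with $S(k_0-u^2)=p+O(u^3)$.

Given $w$, use (L) to choose $t$ with $L_t(p)=w+O(u^3)$. Let $\hat w=(L_tS)^{-1}(w)$, using the local inverse near $x=1$. This germ has the same 2-jet as $k_0-u^2$. Thus
$$\hat w=k_0-u^2(1+e(u)),\qquad e(0)=0 .$$
For small $r$ and $w=p$, we have $|e|\le1/4$ on $|u|<r$. Fix $r$. By Cauchy's estimates and the maximum principle, $t$, $\hat w$ and $e$ depend continuously on $w$ in the supremum norm on this disc. For small $\delta_0$ they are therefore defined for all $w\in\mathcal B$, with $|e|\le1/2$.

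Now solve
$$\omega(\tilde v(u),u)=u\sqrt{1+e(u)}.$$
The solution is holomorphic on the disc and real for real $u$. It satisfies $\tilde v(0)=1$, $K(\tilde v)=\hat w$ and $|\tilde v-p|\le C_0r$, with $C_0$ independent of $r$ and $w$.

Near $p(u)$, the inverse branch of $A$ at least halves the distance to $p(u)$. Fix $i_0$ with $2^{-i_0}C_0r\le\delta_0$, and put $v=A^{-i_0}(\tilde v)$ and $W_t=L_tSKA^{i_0}$. Then
$$v\in\mathcal B,\qquad v(0)=1,\qquad W_t(v)=w,\qquad\partial_xW_t(1,0)=0 .$$

Iterating gives $w_0=w,w_1,w_2,\ldots\in\mathcal B$ and words $W^{(i)}$ of the form $W_t$ with $W^{(i)}(w_i)=w_{i-1}$. By Schwarz's lemma, $|w_i(u)-1|\le C_1|u|$ for $i\ge1$.

The parameters $t$ lie in a compact set. So we can choose $\gamma<\min(r,1/(C_1+1))$ such that $|\partial_xW_t|\le1/2$ whenever $|u|\le\gamma$ and $|x-1|\le(2C_1+1)\gamma$. Apply $W^{(j)},\dots,W^{(1)}$ in this order. The initial distance $|x-w_j(u)|$ is at most $(C_1+1)\gamma<1$, and each word halves the distance to the corresponding curve. ∎

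### D. Assembling the schedule

We use Koenigs' theorem with a holomorphic parameter [3, §8]. Since $|a(0)|>1$, there is a function $\Lambda$, holomorphic near $(0,0)$ and real on real arguments, such that
$$\Lambda(0,u)=p(u),\qquad\partial_\zeta\Lambda(0,u)=1,\qquad A(\Lambda(\zeta,u),u)=\Lambda(a(u)\zeta,u).$$
Take $r$ in Lemma 5 so small that $\Lambda$ is defined for $|\zeta|,|u|\le r$, and $|a(u)|\ge2$ for $|u|\le r$.

The function $\varphi_1(\Lambda(\zeta,u),u)$ vanishes at $(0,0)$, with $\zeta$-derivative $-2$. For large $R$, the equation
$$R\,\varphi_1\big(\Lambda(\zeta(h),h/R^2),\,h/R^2\big)=\sqrt{g(h+\mu)},\qquad h\in\Sigma-\mu, \tag{7}$$
thus has a continuous real solution $\zeta(h)=O(1/R)$. Fix $R\ge10\sqrt B$ so large that $|\zeta|\le r/2$, that (P) holds, and that $4B/R^2\le\gamma$. This choice does not depend on the accuracy.

For small $\delta>0$, choose a real polynomial $q$, of degree $D\ge1$, with $|q-\zeta|\le\delta$ on $\Sigma-\mu$. This set contains an interval, so Bernstein's growth inequality [20] gives $|q(h)|\le C^D$ for complex $|h|\le rR^2$. Hence, for some $i\le CD$, the function
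$$w(u)=\Lambda\big(a(u)^{-i}q(R^2u),u\big)$$
satisfies the hypothesis of Lemma 5. For $R^2u\in\Sigma-\mu$, it obeys $A^i(w(u),u)=\Lambda(q(R^2u),u)$.

Apply the word of Lemma 5, then $A^i$, then one step with $\theta=1$. By (P), the error $2^{-j}$ is amplified by at most $C^{i+1}$. Take $j=\lceil C(D+\log1/\delta)\rceil$ with $C$ large. By (7), for every $h\in\Sigma-\mu$, these steps send every $Rx$ with $|x-1|\le\gamma$ to within $C\delta$ of $\sqrt{g(h+\mu)}$, up to a global sign. Their number is
$$k'\le C(D+\log1/\delta).$$

Precede these steps by the schedules of Lemmas 3 and 2, with accuracy $\delta'$ and scale $R$. W.h.p. this produces $X'$ with
$$\|X'\|\le1.1R,\qquad|X'-Rx_0(H)U|_2\le C\sqrt{\delta'},\qquad UU^T=\Pi.$$
By (P), the trajectories from $X'$ and from $Rx_0(H)U$ both stay bounded in operator norm. Their distance grows by a factor of at most $C^{k'}$. Take $\delta'=\delta^2C^{-2k'}$.

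Then $|Z_k-x(H)^2\Pi|_2\le C\delta$ w.h.p., for a deterministic polynomial $x$ with $|x(y-\mu)^2-g(y)|\le C\delta$ on $\Sigma$. Convergence of the spectral law of $Y$ gives
$$|Z_k-g(Y)\Pi|_2\le C\delta\quad\text{w.h.p.}$$
For a fixed schedule, all moments of $\|Z_k\|$ are bounded uniformly in $n$. Taking $g=f$ and using (3), we get $\limsup_n\mathbb E\mathcal E(Z_k)\le\mathcal E_{\rm opt}+C\delta$. This proves Result 1.

Under the assumptions of Result 2, Lemma 1 shows that $\sqrt f$ extends holomorphically from $\Sigma$ to a neighborhood. So $\zeta$ extends holomorphically near $\Sigma-\mu$. By the Bernstein–Walsh theorem [20], a function holomorphic near a finite union of compact real intervals has polynomial approximants of degree $D$ with error $Ce^{-cD}$ there. Thus $D$, $k'$ and $\log1/\delta'$ are all $O(\log1/\delta)$. Lemma 3 uses no steps, and Lemma 2 uses $O(\log1/\delta')$. This proves Result 2. ∎

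### E. Lower bounds

*Proof of Result 3.* We show that $k$ steps cannot remove the small singular values of the square matrix $X_0$.

By induction, $X_k=P(Y,Z_0)X_0$, where $P$ is a real noncommutative polynomial of degree at most $D=(3^k-1)/2$. Its coefficients may depend on the data, so we prove an inequality for all such $P$ simultaneously.

The limiting law $\nu$ of $Z_0$ is the law of $x^2$, where $x$ is semicircular on $[-2,2]$. The orthonormal polynomials of $x$ are $\pi_j(2\cos\theta)=\sin((j+1)\theta)/\sin\theta$. For odd $j$ and $|x|\le1$, they satisfy $|\pi_j(x)|\le(j+1)|x|$.

If $\deg q\le D$, then $xq(x^2)$ is a combination of the $\pi_j$ with $j\le3^k$ odd. Cauchy–Schwarz gives, for $s\le1/2$,
$$\int_0^{2s}zq(z)^2d\nu\le C\,27^ks^{3/2}\int zq(z)^2d\nu . \tag{8}$$

The pair $(Y,Z_0)$ converges to free variables $(y,z)$, with trace $\tau$. Take the alternating products of nonconstant orthonormal polynomials in $y$ and in $z$, together with $1$. By freeness, they form an orthonormal basis of the noncommutative polynomials. We can therefore write $P=\sum_ee\,q_e(z)$, where $e$ ranges over basis elements not ending in a $z$-factor, and $\deg q_e\le D$.

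For any continuous function $b$, freeness gives
$$\tau\big(P\,b(z)P^*\big)=\sum_e\int b\,q_e^2\,d\nu . \tag{9}$$
Indeed, $\tau(e\,c(z)\,e'^*)=0$ for centered $c(z)$, because this is an alternating product of centered elements.

Choose $b$ with $z\mathbf 1_{[0,s]}\le b(z)\le z\mathbf 1_{[0,2s]}$. By (8) and (9),
$$\tau(Pb(z)P^*)\le C\,27^ks^{3/2}\,\tau(PzP^*).$$
Both sides are quadratic forms on a fixed finite-dimensional space, and the right one is positive definite by (9). Their finite-$n$ versions converge in probability, coefficient by coefficient. After doubling $C$, the inequality thus holds w.h.p. for all $P$ simultaneously. In particular,
$$\|X_kQ\|_F^2\le C\,27^ks^{3/2}\operatorname{Tr}Z_k ,$$
where $Q$ is the spectral projection of $X_0^TX_0$ on $[0,s]$. W.h.p. its rank $n'$ is at least $c\sqrt s\,n$.

Suppose $|Z_k-f(Y)|_2\le1$, so that $\operatorname{Tr}Z_k\le Cn$. The matrices $X_k^TX_k$ and $Z_k$ have the same spectrum. By Ky Fan's principle, the mean of the $n'$ smallest eigenvalues of $Z_k$ is at most $C27^ks$. Take $s=c\,27^{-k}$, with $c$ so small that this mean is at most $\frac12\min f$.

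All eigenvalues of $f(Y)$ are at least $\min f>0$. The Hoffman–Wielandt inequality gives
$$|Z_k-f(Y)|_2^2\ge\frac{n'}{4n}(\min f)^2\ge c\,3^{-3k/2}.$$
With $c\le1$, the last bound also holds when $|Z_k-f(Y)|_2>1$. Lemma 1 and (3) finish the proof. ∎

*Proof of Proposition 1.* Choose $B_0$ with $\|Y\|,\|Z_0\|\le B_0$ w.h.p. The equation $\dot Z=HZ+ZH-2Z^2$ keeps $\|Z_t\|\le B_0$ for all $\mu\ge0$. By (3), it suffices to show that w.h.p. $|Z_t-f(Y)|_2\ge c$ for all $\mu,t\geq0$.

For a unit eigenvector $v$ of $Y$ with eigenvalue $y$, the entry $z=v^TZ_tv$ satisfies $\dot z\le2z(y-\mu-z)$. Hence
$$z\le\min\{y_++1/(2t),\ B_0e^{2(B_0-\mu)t}\}.$$
We have $f(y)>y_+$ on a set of positive $\rho$-measure. Otherwise $0<f\le y$ on $\Sigma$. Identity (10) below, with $q=1$, would then force $f=y$, which contradicts (10) with $q(y)=y$.

The diagonal entries therefore give the claim when $t\ge T$, and also when $t\le T$ and $\mu t\ge T'$, for suitable constants $T,T'$.

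In the remaining case, consider $\Delta_t=YZ_t-Z_tY$. It solves $\dot\Delta=(H-2Z)\Delta+\Delta(H-2Z)$, so
$$2B_0|Z_t-f(Y)|_2\ge|\Delta_t|_2\ge e^{-6B_0T-2T'}|\Delta_0|_2 .$$
By asymptotic freeness, $|\Delta_0|_2^2\to2\psi(\phi+1/\lambda)>0$. ∎

### F. The function $f$

*Proof of Lemma 1.* The map $Y\mapsto\bar Z$ is orthogonally equivariant. Thus $\bar Z$ is diagonal in an eigenbasis of $Y$, with entries $\bar z_i\ge0$. The map is also a positive multiple of the gradient of the convex log-partition function of the posterior. Apply monotonicity of this gradient to $Y$ and to $Y$ with two eigenvectors exchanged. This gives $(\bar z_i-\bar z_j)(y_i-y_j)\ge0$.

For each polynomial $q$, asymptotic freeness and Gaussian integration by parts in $\xi$ give the $L^1$ limit
$$\frac1n\operatorname{Tr}[Z^*q(Y)]\to\int yq\,d\rho-\frac1\lambda\iint\frac{q(x)-q(y)}{x-y}\,d\rho(x)\,d\rho(y)=\int fq\,d\rho. \tag{10}$$
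Conditioning on $Y$ shows that $n^{-1}\sum_i\bar z_iq(y_i)$ has the same limit. Also $\|\bar Z\|\le\mathbb E[\|Z^*\|\mid Y]$, which converges in $L^2$ to a constant.

Order the $y_i$ increasingly. Every subsequence has a further subsequence along which these limits hold almost surely. Along it, the step functions $t\mapsto\bar z_{\lceil nt\rceil}$ are nondecreasing and uniformly bounded. By Helly's theorem they are precompact in $L^2(0,1)$. By (10), their only limit point is $f$ composed with the quantile function of $\rho$.

Since $f$ is continuous on $\Sigma$, it is nonnegative and nondecreasing there. We also obtain $|\bar Z-f(Y)|_2\to0$ in probability. Uniform integrability gives convergence in mean square.

On $\Sigma$, the roots of (2) are $G$, $\bar G$ and $1+\lambda f$, as one sees from their sum. The cubic takes the value $-\lambda\phi\ne0$ at $1$, so $f$ does not vanish.

The real root $1+\lambda f$ is simple unless all three roots coincide. A triple root $t$ would satisfy $t^3=\lambda$ and $(t-1)^3=\lambda\phi$, which implies $\lambda(1-\phi^{1/3})^3=1$. Outside this case, the implicit function theorem extends $f$ holomorphically near $\Sigma$. ∎

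## IV. Conclusion

In the model of [1], step sizes alone lower the limiting error of gradient descent arbitrarily close to the bound (4), at every width. For square factors, and outside at most one value of $\lambda$, the cost is $\Theta(\log1/\varepsilon)$ steps.

For $\psi<1$ our schedules have length independent of $n$, but we obtain no useful rate. For $\psi>1$ we have no matching lower bound. The optimal number of steps in these two regimes remains open.
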